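# Which Mean Should FedAdamW Send? Learning-Rate Averaging with Uniqueness and Convergence Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

FedAdamW restarts the second moment $v$ of AdamW in every round from one number per parameter block, the arithmetic mean. We ask which mean it should use. With positive weight decay, this choice decides where training ends. The arithmetic mean has three defects, all present with identical clients and exact gradients: (1) no loss-independent regularizer explains its limits; (2) on linear losses over a block of size $n$, it can attain only an $O(n^{-1/4})$ fraction of the decrease that AdamW attains; and (3) it can have a spurious attractor on a smooth convex loss.

We replace it with a weighted **average of the learning rates** $1/(\sqrt v+\epsilon)$, at the same communication cost. Among all rules whose steady state on linear losses is continuous and exact on constant blocks, an implicit regularizer exists **if and only if** the steady state is that of this average. For smooth losses with bounded gradients, the new algorithm attains Frank–Wolfe rates relative to an explicit convex body: $O(R^{-1/2})$ for the average gap over $R$ rounds, and $O(\log R/R)$ for convex losses. These rates hold up to an additive term linear in $\epsilon$, the noise and the heterogeneity. When $\beta_1=\beta_2$, the iterates stay in a small dilation of the body however heterogeneous the clients are.

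## 1 Introduction

Sharing second moments helps federated adaptive optimizers, but sending them doubles the communication. FedAdamW (Liu et al. 2025) therefore sends one scalar per block. A client starts its round with a second moment that is constant on each block, and its local steps then pull the coordinates apart.

The method thus lies between AdamW, which has one learning rate per coordinate, and Adam-mini (Zhang et al. 2024), which has one per block. Under a constant gradient and with $\epsilon=0$, both of these minimize the loss over a norm ball. One would expect the intermediate method to use an intermediate ball. We show that it does not, and that the cause is the arithmetic mean. This raises the question: *which block statistic makes the method optimize something?*

**Our contributions** are the following.

- **A unique answer.** Under a mild admissibility condition, exactly one steady state yields an implicit regularizer. It is reached by averaging learning rates with explicit weights (Theorem 1). The result is exact at finite step size, with momentum, bias correction, the stabilizer $\epsilon$ and the global correction term all present.
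- **The cost of the arithmetic mean.** For $\epsilon=0$, its worst-case efficiency on linear losses is $\Theta(n^{-1/4})$. It can also have two attractors with different values on a smooth convex loss (Theorem 2).
- **Guarantees with weight decay.** For smooth losses with bounded gradients, we prove rates without assuming that the iterates converge (Theorem 3), and we bound the constraint violation (Theorem 4). The rates contain a heterogeneity term, which no choice of mean removes (Proposition 5).

## 2 Related Work

**• Second moments in federated learning.** Chen, Li and Li (2020) showed that unshared adaptive learning rates can cause divergence, and Proposition 5 adapts their idea. FedLADA (Sun et al. 2023) averages full second moments. FedAdamW and DP-FedAdamW (Liu et al. 2026) use arithmetic block means. The convergence theorem of Liu et al. (2025) is stated for $\beta_1=\lambda=0$, so it does not describe the limit under weight decay.

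**• Implicit objectives of decoupled weight decay.** The closest result is due to Xie and Li (2024). If full-batch AdamW with $\beta_1\le\beta_2$ converges under non-increasing, non-summable step sizes, its limit is a KKT point on an $\ell_\infty$ ball. They also identify normalized steepest descent with weight decay as Frank–Wolfe. Chen et al. (2024) obtain implicit regularizers by convex conjugacy when the update is a subgradient of a convex function. We use both viewpoints. More recently, Wang and Ning (2026) studied the limit sets of continuous-time AdamW, and Gibson and Reisinger (2026) used block-wise AdamW to control block norms. These works do not treat a second moment that is periodically reset to a block statistic. To our knowledge, neither the rule below nor its uniqueness has appeared before.

**• Scale estimation.** At $\epsilon=0$, our potential is a mixture of pseudo-Huber losses minimized over a concomitant scale (Huber 1981; Sun 2021; Holland 2024). This is the Amemiya form of an Orlicz norm. Our aggregation step turns out to be a reweighting step of the kind introduced by Weiszfeld (1937). The benchmark Frank–Wolfe rates are those of Jaggi (2013) and Lacoste-Julien (2016).

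## 3 FL Problem Setup

The loss is $f=\frac1N\sum_if_i$ on $\mathbb R^d$. The coordinates are partitioned into blocks $b$ of sizes $n_b$. Write $\vartheta(v)=1/(\sqrt v+\epsilon)$.

In round $r\ge0$, each of the $S$ selected clients sets $x_i^{r,0}=x^r$ and $m_i^{r,0}=0$, and sets $v_i^{r,0}=\bar v_b^r$ on block $b$. For $k=1,\dots,K$, it takes a stochastic gradient $g_i^{r,k}$ at $x_i^{r,k-1}$ and updates, coordinate-wise,

$$
\begin{aligned}
m_i^{r,k}&=\beta_1m_i^{r,k-1}+(1-\beta_1)g_i^{r,k},\qquad v_i^{r,k}=\beta_2v_i^{r,k-1}+(1-\beta_2)(g_i^{r,k})^2,\\
y_i^{r,k}&=\hat m_i^{r,k}\,\vartheta\big(v_i^{r,k}/(1-\beta_2^{rK+k})\big),\qquad \hat m_i^{r,k}=m_i^{r,k}/(1-\beta_1^k),\\
x_i^{r,k}&=x_i^{r,k-1}-\eta\big(y_i^{r,k}+\alpha\Delta_G^r+\lambda x_i^{r,k-1}\big).
\end{aligned}\tag{1}
$$

The server averages the $x_i^{r,K}$ to obtain $x^{r+1}$. Here $\Delta_G^r=(x^{r-1}-x^r)/(K\eta)$, $x^{-1}=x^0$ and $\bar v^0=0$. Liu et al. print the decay term with the opposite sign; we use the sign of AdamW, which shrinks the weights.

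An **aggregation rule** is any procedure that computes $\bar v_b^{r+1}\ge0$ from the run so far. FedAdamW takes the arithmetic mean of $v_{i,j}^{r,K}$ over the selected clients $i$ and the coordinates $j\in b$.

Throughout, $\eta,\lambda>0$, $0<\beta_2<1$, $0\le\beta_1\le\beta_2$, $0\le\alpha<1$, and

$$\gamma:=K\eta\lambda\le\tfrac12(1-\sqrt\alpha)^2.$$

We use the notation

$$
\theta_k=1-\beta_2^k,\qquad a_k=\frac{(1-\eta\lambda)^{K-k}}{\sum_{l=1}^K(1-\eta\lambda)^{K-l}},\qquad M=\sum_k\frac{a_k}{\sqrt{\theta_k}}\le\Gamma:=\frac1{\sqrt{1-\beta_2}}.
$$

The letter $C$ denotes constants that depend only on $\alpha$ and $\beta_2$. Unlabelled norms are Euclidean.

## 4 Challenges of the Block Mean in FL

We probe a rule with **linear tests**. There is one block of size $n$, gradients are exact, and every client has loss $\langle g,x\rangle$ with $g\in\Omega:=(0,\infty)^n$. In these tests $\epsilon=0$ is allowed.

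If a round starts from $\bar v=s^2$, then $\hat m^k=g$ and $v_j^k=\rho_k(g_j,s)^2$, where

$$\rho_k(u,s)=\sqrt{\theta_ku^2+(1-\theta_k)s^2}.$$

**Definition 1.** A rule is *admissible* if, on every linear test, $\sqrt{\bar v^r}$ converges to a number $\mathsf s(g)>0$, where $\mathsf s$ is a continuous function on $\Omega$ with $\mathsf s(c\mathbf 1)=c$ for all $c>0$. We call $\mathsf s$ its *steady state*.

No symmetry, monotonicity or scale invariance is required. The arithmetic mean is admissible, with $\mathsf s(g)=\|g\|/\sqrt n$. By Lemma 1 in Appendix A, every admissible rule satisfies

$$
x^r\to x_\infty(g)=-\frac{\Phi(g)}\lambda,\qquad \Phi_j(g)=\psi(g_j,\mathsf s(g)),\qquad \psi(u,s)=\sum_k\frac{a_ku}{\rho_k(u,s)+\epsilon}.\tag{2}
$$

**Definition 2.** An *implicit regularizer* is a function $\mathcal R:\mathbb R^n\to(-\infty,\infty]$, not identically $\infty$, such that $x_\infty(g)$ minimizes $\langle g,x\rangle+\mathcal R(x)$ for every $g\in\Omega$.

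This is a weak demand. The function may be non-convex, may encode constraints, and may depend on every hyperparameter. Even so, the arithmetic mean faces three challenges.

**Challenge 1: No objective.** The shared scale couples the coordinates in (2), and the resulting map $\Phi$ need not be a gradient.

**Challenge 2: One coordinate can stall a block.** A large gradient entry raises $\mathsf s(g)$ and slows all other coordinates. Its own update cannot compensate, because local adaptation caps it at $M$.

**Challenge 3: Spurious attractors.** If $\Phi$ is not monotone, a convex loss can balance weight decay at several points with different values.

## 5 Our Algorithm: FedAdamW-LR

### (Q1) What should a client send?

Define

$$W=\sum_ka_k\frac{1-\theta_k}{\theta_k},\qquad w_k=\frac{a_k}W\cdot\frac{1-\theta_k}{\theta_k}.$$

When $\gamma$ and $K(1-\beta_2)$ are small, $w_k$ is nearly proportional to $1/k$.

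> **Algorithm 1 (FedAdamW-LR), round $r$.**
> 1. Each selected client runs (1) and accumulates $\bar\vartheta_{i,b}=\frac1{n_b}\sum_k\sum_{j\in b}w_k\,\vartheta(v_{i,j}^{r,k})$ for every block $b$.
> 2. It sends its model update and the scalars $\bar\vartheta_{i,b}$.
> 3. The server averages the models and defines $\bar v_b^{r+1}$ by $\vartheta(\bar v_b^{r+1})=\frac1S\sum_i\bar\vartheta_{i,b}$.

Only the mean differs from FedAdamW.

### (Q2) Which problem does it solve?

Write $\operatorname{Av}[t]=\frac1n\sum_{j,k}w_kt_j^k$. Let $\mathcal C_n$ consist of all $y=\sum_ka_ky^k\in\mathbb R^n$ for which there are numbers $t_j^k$ with

$$\theta_k(y_j^k)^2+(1-\theta_k)(t_j^k)^2\le1\quad\text{for all }j,k\tag{3}$$

and $\operatorname{Av}[t]\ge1$. For $K=1$, the condition reads

$$\frac1n\sum_j\sqrt{1-(1-\beta_2)y_j^2}\ge\sqrt{\beta_2}.$$

The set $\mathcal C_n$ is compact, convex and invariant under sign changes. Lemma 2 shows that it lies between the bodies of AdamW and Adam-mini:

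$$[-1,1]^n\subseteq\mathcal C_n\subseteq\{y:\|y\|\le\sqrt n,\ \|y\|_\infty\le M\}.\tag{4}$$

The target problem is

$$f^\star=\min_{x\in\mathcal X}f(x),\qquad\mathcal X=\lambda^{-1}\prod_b\mathcal C_{n_b}.$$

The body $\mathcal X$ depends on $\eta$ only mildly. It is within a factor $(1-\gamma)^{\pm1}$ of the body with $a_k=1/K$.

## 6 Theoretical Analysis

### 6.1 Uniqueness Analysis

**Theorem 1 (Uniqueness of the mean).** *Let $\epsilon\ge0$. The rule of Algorithm 1 is admissible. Its steady state $\mathsf s_\star(g)$ is the unique positive solution of*

$$\frac1{s+\epsilon}=\operatorname{Av}\Big[\frac1{\rho_k(g_j,s)+\epsilon}\Big].\tag{5}$$

*An admissible rule has an implicit regularizer if and only if $\mathsf s=\mathsf s_\star$ on $\Omega$. In that case the regularizer can be taken convex. For $n\ge2$, the arithmetic mean has none.*

The proof is in **Appendix B**. The next theorem measures the failure of the arithmetic mean.

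**Theorem 2 (Cost of the arithmetic mean).** *Consider FedAdamW on one block of size $n\ge2$, with identical clients and exact gradients.*

*(a) For $\epsilon=0$,*

$$\frac1{1+n^{1/4}}\le\inf_{g\in\Omega}\frac{\langle g,\Phi(g)\rangle}{\|g\|_1}\le\frac{(1+\beta_2^{-K/2})\sqrt M}{n^{1/4}}.$$

*The upper bound also holds for every $\epsilon>0$, along a whole ray of gradients.*

*(b) Fix all hyperparameters except $\eta$. There are a smooth convex loss with bounded gradient, two nonempty open sets and a constant $c>0$ with the following property. For all sufficiently small $\eta$, the runs started in each set converge to a common point, and the losses at the two points differ by at least $c$.*

The proof is in **Appendix C**. The ratio in (a) compares the limiting loss with that of AdamW, which is $-\|g\|_1/\lambda$ at $\epsilon=0$. For Adam-mini the ratio is $\sqrt n\|g\|/\|g\|_1\ge1$. For Algorithm 1 it is also at least $1$, by Lemma 2. Thus FedAdamW can be polynomially worse than both methods it lies between. This is an effect of large blocks: for $K=50$, $\beta_2=0.999$ and small $\gamma$, the upper bound is about $5.8\,n^{-1/4}$.

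### 6.2 Convergence Analysis

We now allow nonlinear losses, several blocks, noise, heterogeneity and partial participation.

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz.

**Assumption 2 (Bounded gradients).** $\|\nabla f\|_\infty\le G$, every $\|g_i^{r,k}\|_\infty\le G$, and $0<\epsilon\le G$.

**Assumption 3 (Gradient error).** For all $r$ and $k$, $\ \mathbb E\,\frac1S\sum_i\|g_i^{r,k}-\nabla f(x_i^{r,k-1})\|^2\le\sigma^2$.

Under the variance and heterogeneity assumptions of Liu et al. (2025), one may take $\sigma^2=\sigma_l^2+\sigma_g^2$. Define the Frank–Wolfe gap and two scales by

$$
\mathcal G(x)=\max_{u\in\mathcal X}\langle\nabla f(x),x-u\rangle,\qquad A=\frac{dL}{\lambda^2}+\frac{dG}\lambda,\qquad\mathcal E=\frac{\sqrt d\,\sigma+d\epsilon}\lambda.
$$

**Theorem 3 (Convergence).** *Under Assumptions 1–3, Algorithm 1 started at $x^0\in\mathcal X$ satisfies*

$$\frac1R\sum_{r=0}^{R-1}\mathbb E\,\mathcal G(x^r)\le C\Big(\frac A{\gamma R}+\gamma A+\mathcal E\Big).$$

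*If $f$ is convex, then also*

$$\mathbb Ef(x^R)-f^\star\le C\big(Ae^{-\gamma R/2}+\gamma A+\mathcal E\big).$$

The proof is in **Appendix D**. For large $R$, the choices $\gamma=R^{-1/2}$ and $\gamma=2\ln R/R$ give $O(A/\sqrt R+\mathcal E)$ and $O(A\ln R/R+\mathcal E)$, respectively. Neither bound contains $1/\epsilon$. Both are one-sided, because the iterates may leave $\mathcal X$. We next bound how far they go.

### 6.3 Constraint Analysis

**Theorem 4 (Constraint violation).** *Run Algorithm 1 from $x^0\in\mathcal X$ under Assumption 2, and put $\Lambda=\ln(1+G/\epsilon)$.*

*(a) If $\beta_1=\beta_2$ or $K=1$, then $x^r\in(1+C\gamma\Lambda)\mathcal X$ for every $r$, on every sample path.*

*(b) For general $\beta_1\le\beta_2$, if Assumptions 1 and 3 also hold, then*

$$\mathbb E\operatorname{dist}\big(x^r,(1+C\gamma\Lambda)\mathcal X\big)\le\frac C{\lambda\epsilon}\Big(\sigma+\frac{L\sqrt d\,\gamma}\lambda\Big).$$

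The proof is in **Appendix E**. Part (a) needs no unbiasedness and no similarity between clients. Taking $u=x^r/(1+C\gamma\Lambda)$ in the definition of $\mathcal G$ then gives $\mathcal G(x^r)\ge-C\gamma\Lambda A$. So in case (a), Theorem 3 also bounds the average of $\mathbb E|\mathcal G(x^r)|$, at an extra cost $C\gamma\Lambda A$. Part (b) is much weaker when $\epsilon$ is small.

The dependence of Theorem 3 on $\sigma$ has the right order.

**Proposition 5.** *There is $c=c(K,\beta_2)>0$ with the following property. For every $\sigma\ge2\sqrt d\,\epsilon$, there are three fully participating clients with linear losses and exact gradients that satisfy Assumptions 1–3 with $G=3\sigma/(2\sqrt d)$, and on which every rule with $\bar v_b^r\le G^2$ has*

$$\liminf_rf(x^r)-f^\star\ge c\sqrt d\,\sigma/\lambda.$$

The proof is in **Appendix F**.

## 7 Conclusion

With weight decay, the block statistic of FedAdamW determines whether the method has an objective. Among admissible rules, only the steady state of the learning-rate average gives it one. At $\epsilon=0$, that objective is the loss restricted to a body between those of AdamW and Adam-mini. The change costs no communication, but it does not remove heterogeneity bias. We ran no experiments and make no claim about test accuracy. Whether the factor $1/\epsilon$ in Theorem 4(b) is necessary remains open.

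## Appendix A: One Round as an Averaging Step

Put $Y^r=\frac1S\sum_{i,k}a_ky_i^{r,k}$. The following is a version of the standard iterate-averaging form of heavy-ball momentum. It holds for every rule.

**Lemma 1.** *There are $q\in[0,\sqrt\alpha]$ and $p\in[\gamma/2,\gamma/(1-\sqrt\alpha)]$, so that $p\le\frac12$, such that with $z^0=x^0$,*

$$z^{r+1}=(1-p)z^r-pY^r/\lambda,\qquad x^r=qx^{r-1}+(1-q)z^r.\tag{6}$$

*Moreover, $|\hat m_i^{r,k}|\,\vartheta(v_i^{r,k})\le\Gamma$ in every coordinate. If $\|x^0\|_\infty\le\Gamma/\lambda$, then $\|z^r\|_\infty,\|x^r\|_\infty\le\Gamma/\lambda$, and $z^{r+1}$, $x^r$ and all $x_i^{r,k}$ are within $C\gamma/\lambda$ of $z^r$ in $\ell_\infty$.*

*Proof.* Let $\gamma'=1-(1-\eta\lambda)^K\in[\gamma/2,\gamma]$ and $\mu=\alpha\gamma'/\gamma\le\alpha$. Unrolling (1) gives

$$x^{r+1}=(1-\gamma')x^r+\mu(x^r-x^{r-1})-\gamma'Y^r/\lambda.$$

The polynomial $\chi(u)=u^2-(1-\gamma'+\mu)u+\mu$ satisfies $\chi(0)\ge0$ and $\chi(\sqrt\mu)=\sqrt\mu\,(\gamma'-(1-\sqrt\mu)^2)\le0$. So it has a root $q\in[0,\sqrt\mu]$. Since $\chi(1)=\gamma'$, the other root is $1-p$ with $p=\gamma'/(1-q)$. Then $z^r=(x^r-qx^{r-1})/(1-q)$ satisfies (6).

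Next, $\hat m^k$ is a convex combination of $g^1,\dots,g^k$ in which $g^l$ has weight at most $\beta_2^{k-l}$. Jensen's inequality gives

$$(\hat m^k)^2\le\sum_{l\le k}\beta_2^{k-l}(g^l)^2\le\Gamma^2v^k.$$

In particular $\|y_i^{r,k}\|_\infty\le\Gamma$. By (6), the bounds on $z^r$ and $x^r$ follow, as does $\|z^{r+1}-z^r\|_\infty\le2p\Gamma/\lambda$. Differencing the second equation of (6) gives the same bound for $x^r-x^{r-1}$ by induction. The remaining claims follow from $z^r-x^r=\frac q{1-q}(x^r-x^{r-1})$ and

$$x_i^{r,k}-x^r=(1-\eta\lambda)(x_i^{r,k-1}-x^r)-\eta(y_i^{r,k}+\lambda x^r)+\tfrac\alpha K(x^r-x^{r-1}).\qquad\square$$

On a linear test with an admissible rule, $Y^r\to\Phi(g)$. Hence (6) proves (2).

## Appendix B: Proof of Theorem 1

Given (2), the argument uses only that the $a_k$ are positive and sum to one.

**Step 1: A potential.** Let $H(u)=\int_0^u\frac t{t+\epsilon}\,dt$ and

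$$P_\epsilon(g,s)=\sum_{j,k}\frac{a_k}{\theta_k}H(\rho_k(g_j,s))-nWH(s).$$

Abbreviate $\rho=\rho_k(g_j,s)$ and $\vartheta=1/(\rho+\epsilon)$. On $\Omega\times(0,\infty)$,

$$\partial_{g_j}P_\epsilon=\psi(g_j,s),\qquad\partial_sP_\epsilon=nWs\Big(\operatorname{Av}[\vartheta]-\frac1{s+\epsilon}\Big).$$

Thus (5) says that $\partial_sP_\epsilon=0$.

Differentiate twice along a line with direction $(\dot g,\dot s)$, and put $\omega=\theta_k\dot g_j^2+(1-\theta_k)\dot s^2$. Then $\rho\ddot\rho+\dot\rho^2=\omega$, and $\dot\rho^2\le\omega$ by Cauchy–Schwarz. Since $H'(\rho)=\rho\vartheta$ and $H''(\rho)=\epsilon\vartheta^2$,

$$(H\circ\rho)''=\epsilon\vartheta^2\omega+\rho\vartheta^2(\omega-\dot\rho^2)\ge\epsilon\vartheta^2(1-\theta_k)\dot s^2.$$

At any solution of (5), it follows that

$$P_\epsilon''\ge nW\epsilon\,\dot s^2\big(\operatorname{Av}[\vartheta^2]-\operatorname{Av}[\vartheta]^2\big)\ge0.\tag{7}$$

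If $\dot g=0$ and $\dot s\ne0$, then $\dot\rho^2<\omega$ because $g_j>0$. Hence $\partial_s^2P_\epsilon>0$ at every solution.

**Step 2: Admissibility.** On a linear test, Algorithm 1 iterates the map $T(s)=1/\operatorname{Av}[\vartheta]-\epsilon$ from $s=0$. This map is continuous and increasing, with $T(0)>0$ and $T(\max_jg_j)\le\max_jg_j$. So the iterates increase to a positive solution of (5).

By Step 1, every positive critical point of $P_\epsilon(g,\cdot)$ is a strict local minimum, so there is only one. The implicit function theorem makes $\mathsf s_\star$ smooth. Substitution in (5) gives $\mathsf s_\star(c\mathbf 1)=c$.

**Step 3: Existence of a regularizer.** Put $J_\star(g)=P_\epsilon(g,\mathsf s_\star(g))$. Its gradient is the map $\Phi_\star$ given by (2) with $\mathsf s=\mathsf s_\star$. Its Hessian is the Schur complement of $\partial_s^2P_\epsilon$ in $\nabla^2P_\epsilon$, which is positive semidefinite by (7). So $J_\star$ is convex on $\Omega$. Define the convex function

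$$\mathcal R(x)=\sup_{g'\in\Omega}\big(-\langle g',x\rangle-J_\star(g')/\lambda\big).$$

Then $\langle g,x\rangle+\mathcal R(x)\ge-J_\star(g)/\lambda$ for all $x$. At $x=-\Phi_\star(g)/\lambda$, the supremum is attained at $g'=g$ and equality holds. Thus $\mathcal R$ is an implicit regularizer for every rule with steady state $\mathsf s_\star$.

**Step 4: Uniqueness.** Suppose an admissible rule has an implicit regularizer $\mathcal R$. The function

$$J(g)=-\lambda\min_x\big(\langle g,x\rangle+\mathcal R(x)\big)$$

is finite and convex on $\Omega$, and $\Phi(g)\in\partial J(g)$. Since $\Phi$ is continuous, $J$ is $C^1$ with $\nabla J=\Phi$. Put $D=J-J_\star$. Then

$$\partial_jD(g)=\psi(g_j,\mathsf s(g))-\psi(g_j,\mathsf s_\star(g)).$$

The function $\psi(u,\cdot)$ is strictly decreasing for $u>0$. Therefore **all partial derivatives of $D$ at $g$ have the same sign**, that of $\mathsf s_\star(g)-\mathsf s(g)$. They vanish on the diagonal $\{c\mathbf 1\}$, so $D$ equals a constant $D_0$ there.

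Fix a cube $[c_1,c_2]^n\subset\Omega$, a number $\delta>0$ and a sign. Let $g$ maximize

$$\pm(D(g)-D_0)-\delta\sum_j(g_j-\bar g)^2$$

over the cube, where $\bar g$ is the average of the coordinates. Suppose $g$ is off the diagonal. Within the cube, a largest coordinate $g_j$ can be decreased and a smallest coordinate $g_l$ can be increased. Optimality gives

$$\pm\partial_jD(g)\ge2\delta(g_j-\bar g)>0,\qquad\pm\partial_lD(g)\le2\delta(g_l-\bar g)<0.$$

This contradicts the common sign. So the maximizer is on the diagonal and the maximum is zero. Letting $\delta\to0$ for both signs gives $D=D_0$ on every cube. Hence $\nabla D=0$ and $\mathsf s=\mathsf s_\star$.

**Step 5: The arithmetic mean.** At $s=\|g\|/\sqrt n$ we have $\operatorname{Av}[\rho^2]=s^2$. The function $v\mapsto\vartheta(v)$ is strictly convex, so Jensen's inequality shows that (5) fails for every non-constant $g$. $\square$

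## Appendix C: Proof of Theorem 2

**(a) Upper bound.** If $n<M^2$, the bound exceeds one and $g=c\mathbf 1$ suffices. Otherwise put $\delta=\sqrt M\,n^{-1/4}\le1$, and take $g=c(\sqrt n,\delta,\dots,\delta)$ with any $c>0$. Then $\mathsf s(g)\ge c$ and $\|g\|_1\ge cn\delta$. For every $\epsilon\ge0$,

$$\psi(u,s)\le\min\{M,\ \beta_2^{-K/2}u/s\}.$$

Therefore

$$\langle g,\Phi(g)\rangle\le c\big(M\sqrt n+\beta_2^{-K/2}n\delta^2\big)=c\,(1+\beta_2^{-K/2})\,n\delta^2.$$

Dividing by $cn\delta$ gives the bound.

**Lower bound.** For $\epsilon=0$, rescale so that $\|g\|^2=n$. Since $\rho_k(u,1)\le\max\{u,1\}$,

$$\langle g,\Phi(g)\rangle\ge U:=U_1+U_2,\qquad U_1=\sum_{g_j\le1}g_j^2,\qquad U_2=\sum_{g_j>1}g_j.$$

From $n\le U_1+U_2^2\le\max\{U,U^2\}$ we get $U\ge\sqrt n$. Hence $\|g\|_1\le\sqrt{nU}+U\le(n^{1/4}+1)U$.

**(b) The loss.** Let $\Phi^\epsilon$ be the map (2) for the arithmetic mean with $a_k=1/K$. There are $g,g'\in\Omega$ with

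$$\langle g,\Phi^0(g')-\Phi^0(g)\rangle>0.$$

Otherwise the function equal to $0$ on $-\Phi^0(\Omega)/\lambda$ and to $\infty$ elsewhere would be an implicit regularizer, contradicting Appendix B.

The map $\Phi^0$ is invariant under positive scaling. By shrinking $g'$, we may therefore also assume $\langle g-g',\Phi^0(g')-\Phi^0(g)\rangle>0$. Since $\Phi^\epsilon(cg)\to\Phi^0(g)$ as $c\to\infty$, both inequalities hold for $\Phi^\epsilon$ after multiplying $g$ and $g'$ by a large constant.

Put $x=-\Phi^\epsilon(g)/\lambda$ and $x'=-\Phi^\epsilon(g')/\lambda$. Choose $\delta>0$ with

$$2\delta<\min\{\langle g,x-x'\rangle,\ \langle g-g',x-x'\rangle\}.$$

Let $\phi$ be smooth and convex, with $\phi'=0$ on $(-\infty,\delta]$ and $\phi'=1$ on $[2\delta,\infty)$. Define

$$f(u)=\langle g',u\rangle+\phi(\langle g-g',u-x'\rangle).$$

Then $\nabla f=g$ on a ball around $x$, and $\nabla f=g'$ on a ball around $x'$. Also $f(x)-f(x')\ge\langle g,x-x'\rangle-2\delta>0$.

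**The runs.** On the linear test $g$, we have $\bar v^r=(1-\beta_2^{rK})\|g\|^2/n$. So $Y^r\to\Phi(g)$ geometrically, with constants independent of $\eta$. Start close to $x$, and note that $\|x\|_\infty<\Gamma/\lambda$. By Lemma 1, all server and local iterates stay within $\|x^0-x_\infty(g)\|+O(\eta)$ of $x_\infty(g)$. Moreover, $x_\infty(g)\to x$ as $\eta\to0$.

For small $\eta$, the run therefore stays in the ball where $\nabla f=g$, and coincides with the run on $f$. The same argument applies at $x'$. The two limiting losses tend to $f(x)$ and $f(x')$ as $\eta\to0$. $\square$

## Appendix D: Proof of Theorem 3

For a block of size $n$, $g\in\mathbb R^n$ and $s\ge0$, put

$$
\|g\|_\star=\max_{y\in\mathcal C_n}\langle g,y\rangle,\qquad P(g,s)=\sum_{j,k}\frac{a_k}{\theta_k}\rho_k(g_j,s)-nWs,\qquad Q(g,s)=2P(g,s)+nWs.
$$

**Lemma 2.** *The inclusions (4) hold, and $\|g\|_\star\le P(g,s)$. If $\epsilon=0$ and $g\in\Omega$, then $\Phi_\star(g)\in\mathcal C_n$ and*

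$$\langle g,\Phi_\star(g)\rangle=\|g\|_\star=P(g,\mathsf s_\star(g)).$$

*Proof.* Taking $y^k=y$ and $t_j^k=1$ gives the first inclusion. Condition (3) implies $\|y\|_\infty\le M$. Together with $t^2\ge2t-1$, it also gives

$$(y_j^k)^2\le1+2\frac{1-\theta_k}{\theta_k}(1-t_j^k).$$

So $\|y\|^2\le\sum_ka_k\|y^k\|^2\le n+2nW(1-\operatorname{Av}[t])\le n$.

By Cauchy–Schwarz, (3) implies $\theta_kg_jy_j^k+(1-\theta_k)st_j^k\le\rho_k(g_j,s)$. Summing with weights $a_k/\theta_k$ gives $\langle g,y\rangle\le P(g,s)$. For $s=\mathsf s_\star(g)$, the choice $(y_j^k,t_j^k)=(g_j,s)/\rho_k(g_j,s)$ has $\operatorname{Av}[t]=1$ and gives equality. $\square$

We also have $P=\sum_{j,k}a_k(\rho_k(g_j,s)-(1-\theta_k)s)/\theta_k$, with nonnegative terms, and $1-\gamma\le Ka_k\le(1-\gamma)^{-1}$. Comparing support functions on $\Omega$, and then everywhere by symmetry and continuity, proves the last claim of Section 5.

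**Notation for a round.** Fix a block and put $h^r=\sqrt{\bar v^r}+\epsilon$. By induction $\bar v^r\le G^2$, so $h^r\in[\epsilon,G+\epsilon]$. For a client $i$, coordinate $j$ and step $k$, write $\vartheta=\vartheta(v_{i,j}^{r,k})$ and

$$\tilde g=\Big(\sum_{l\le k}\pi_{kl}(g_{i,j}^{r,l})^2\Big)^{1/2},\qquad\pi_{kl}=\frac{(1-\beta_2)\beta_2^{k-l}}{\theta_k}.$$

The $\pi_{kl}$ sum to one over $l$. By (1) and Algorithm 1,

$$
\frac1\vartheta=\rho_k(\tilde g,h^r-\epsilon)+\epsilon,\qquad\frac1S\sum_i\operatorname{Av}[\vartheta]=\frac1{h^{r+1}},\qquad y_{i,j}^{r,k}=\kappa\,\hat m\,\vartheta.\tag{8}
$$

Here $\kappa\in[1-\beta_2^r,1]$ accounts for the bias correction of $v$.

The next lemma is the key estimate. The shared scale may be far from its steady state, but the progress lost for this reason telescopes.

**Lemma 3.** *For any $g\in[-G,G]^n$, put $e_{ijk}=|\hat m-g_j|+\big|\tilde g-|g_j|\big|$ and $E=\frac1S\sum_{i,j,k}a_ke_{ijk}$. Then, on the block,*

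$$\langle g,Y^r\rangle\ge\|g\|_\star+Q(g,h^{r+1})-Q(g,h^r)-\Gamma^2n\epsilon-\Gamma nG\beta_2^r-6\Gamma E.$$

*Proof.* Write $h=h^r$ and $h_+=h^{r+1}$. By the AM–GM inequality and (8),

$$2\rho_k(\tilde g,h_+)\le\frac1\vartheta+\vartheta\rho_k(\tilde g,h_+)^2\le\rho_k(\tilde g,h)+\epsilon+\theta_k\tilde g^2\vartheta+(1-\theta_k)h_+^2\vartheta.$$

Both $|\hat m|\vartheta$ and $\tilde g\vartheta$ are at most $\Gamma$. Hence

$$\vartheta\,|g_j\hat m-\tilde g^2|\le\vartheta|\hat m|\,|g_j-\hat m|+\vartheta(|\hat m|+\tilde g)\,\big||\hat m|-\tilde g\big|\le3\Gamma e_{ijk}.$$

Also, $\rho_k(\cdot,s)/\theta_k$ is even and $\Gamma$-Lipschitz. Dividing the first display by $\theta_k$ therefore gives

$$g_j\hat m\vartheta\ge\frac{2\rho_k(g_j,h_+)-\rho_k(g_j,h)-\epsilon}{\theta_k}-\frac{1-\theta_k}{\theta_k}h_+^2\vartheta-6\Gamma e_{ijk}.$$

Sum over $i,j,k$ with weights $a_k/S$. By (8), the middle term sums to exactly $-nWh_+$. This is where the choice of mean enters. Using $\sum_ka_k/\theta_k\le\Gamma^2$, the summed right side is at least

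$$2P(g,h_+)-P(g,h)+nW(h_+-h)-\Gamma^2n\epsilon-6\Gamma E.$$

The first three terms equal $P(g,h)+Q(g,h_+)-Q(g,h)$, and $P(g,h)\ge\|g\|_\star$. Restoring the factors $\kappa$ costs at most $\Gamma nG\beta_2^r$. $\square$

**Proof of Theorem 3.** Apply Lemma 3 on every block with $g^r=\nabla f(z^r)$. From now on, $\|\cdot\|_\star$ and $E_r$ denote sums over blocks. Put

$$V_r=\sum_bQ(g_b^r,h_b^r)+\Gamma^3dG\beta_2^r.$$

Since $P\ge0$ and $h_b^r\le2G$, we have $0\le V_r\le CdG$. The function $Q(\cdot,h)$ is $2\Gamma$-Lipschitz in $\ell_1$. Therefore

$$\langle g^r,Y^r\rangle\ge\|g^r\|_\star+V_{r+1}-V_r-\Gamma^2d\epsilon-2\Gamma\|g^{r+1}-g^r\|_1-6\Gamma E_r.\tag{9}$$

By Lemma 1 and Assumptions 1 and 3, $\|g^{r+1}-g^r\|_1\le CdL\gamma/\lambda$ and

$$\Big(\mathbb E\,\frac1S\sum_i\|g_i^{r,l}-g^r\|^2\Big)^{1/2}\le\zeta:=\sigma+\frac{CL\sqrt d\,\gamma}\lambda.\tag{10}$$

Each of the two terms of $e_{ijk}$ is at most a root mean square of the numbers $g_{i,j}^{r,l}-g_j^r$, $l\le k$, with deterministic weights. Cauchy–Schwarz and Jensen's inequality give $\mathbb EE_r\le2\sqrt d\,\zeta$.

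By smoothness and (6),

$$f(z^{r+1})\le f(z^r)-p\langle g^r,z^r+Y^r/\lambda\rangle+2Ld\,p^2\Gamma^2/\lambda^2.$$

By the symmetry of $\mathcal X$, $\mathcal G(z^r)=\langle g^r,z^r\rangle+\|g^r\|_\star/\lambda$. Put $\mathcal L_r=f(z^r)+pV_r/\lambda$. Inserting (9) yields

$$\mathbb E\mathcal L_{r+1}\le\mathbb E\mathcal L_r-p\,\mathbb E\mathcal G(z^r)+Cp(\gamma A+\mathcal E).\tag{11}$$

The points $z^r$, $x^r$ and the set $\mathcal X$ all lie in $[-\Gamma/\lambda,\Gamma/\lambda]^d$. Hence $\mathcal L_0-\mathcal L_R$ and $\mathcal L_0-f^\star$ are at most $CA$. By Lemma 1, replacing $z^r$ with $x^r$ changes $f$ and $\mathcal G$ by at most $C\gamma A$. Summing (11) and using $p\ge\gamma/2$ proves the first bound.

If $f$ is convex, then $\mathcal G(z^r)\ge f(z^r)-f^\star\ge\mathcal L_r-f^\star-C\gamma A$. So (11) gives

$$\mathbb E\mathcal L_{r+1}-f^\star\le(1-p)(\mathbb E\mathcal L_r-f^\star)+Cp(\gamma A+\mathcal E).$$

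Iterating, and using $f(z^R)\le\mathcal L_R$, proves the second bound. $\square$

## Appendix E: Proof of Theorem 4

Fix a block. Let $\widehat{\mathcal C}$ be the set of pairs $(\sum_ka_ky^k,\tau)$ such that (3) holds for some $t$ with $\operatorname{Av}[t]\ge\tau$. This set is convex, symmetric in its first component, and closed under decreasing $\tau$. Its slice at $\tau=1$ is $\mathcal C_n$.

Taking $y^k=0$ and $t_j^k=\beta_2^{-1/2}$ shows that $(0,1+\frac1{2\Gamma^2})\in\widehat{\mathcal C}$. Mixing a pair $(y,1-\nu)$ with this point in the ratio $1:2\Gamma^2\nu$ gives, for $\nu\ge0$,

$$(y,1-\nu)\in\widehat{\mathcal C}\quad\Longrightarrow\quad y\in(1+2\Gamma^2\nu)\,\mathcal C_n.\tag{12}$$

Along the actual run, define

$$\tilde m=\sum_{l\le k}\pi_{kl}g_{i,j}^{r,l},\qquad\tilde y=\kappa\tilde m\vartheta,\qquad t=h^r\vartheta.$$

Form $\tilde Y^r$ from the $\tilde y$ as $Y^r$ is formed from the $y$. Define $\tilde z^r$ and $\tilde x^r$ by (6), with inputs $\tilde Y^r$ and initial point $x^0$.

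We have $|\tilde m|\le\tilde g$, and $\rho_k$ is $1$-Lipschitz in its second argument. By (8),

$$\theta_k\tilde y^2+(1-\theta_k)t^2\le\vartheta^2\rho_k(\tilde g,h^r)^2\le1.$$

Averaging over clients and using (8) again gives $(\tilde Y^r,h^r/h^{r+1})\in\widehat{\mathcal C}$.

Put $\ell_r=\ln(h^r/\epsilon)\in[0,\Lambda]$, so that $h^r/h^{r+1}\ge1+\ell_r-\ell_{r+1}$. We claim that

$$(\lambda\tilde z^r,\ 1-p\ell_r)\in\widehat{\mathcal C}.$$

This holds for $r=0$ because $x^0\in\mathcal X$ and $\ell_0=0$. The induction step follows from convexity, symmetry and

$$(1-p)(1-p\ell_r)+p(1+\ell_r-\ell_{r+1})=1-p\ell_{r+1}+p^2\ell_r\ge1-p\ell_{r+1}.$$

Applying (12) on every block gives $\tilde z^r\in(1+2\Gamma^2p\Lambda)\mathcal X$. The same holds for $\tilde x^r$, which is a convex combination of $\tilde z^0,\dots,\tilde z^r$.

If $\beta_1=\beta_2$ or $K=1$, then $\tilde m=\hat m$ and $\tilde x^r=x^r$. This proves (a).

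In general, $\hat m$ and $\tilde m$ are both averages of the local gradients with deterministic weights, and $\kappa\vartheta\le1/\epsilon$. So (10) gives $\mathbb E\|Y^r-\tilde Y^r\|\le2\zeta/\epsilon$. By (6), $x^r-\tilde x^r$ is a combination of the vectors $(\tilde Y^l-Y^l)/\lambda$, $l<r$, with deterministic nonnegative weights of total at most one. This proves (b). $\square$

## Appendix F: Proof of Proposition 5

Consider the inequalities

$$\frac{2+\delta}{\rho_k(2+\delta,s)+e}<\frac{2(1-\delta)}{\rho_k(1-\delta,s)+e}\qquad(k\le K,\ s\in[0,3],\ e\in[0,1]).\tag{13}$$

They hold at $\delta=0$. By compactness, they hold for some $\delta\in(0,1)$ that depends only on $K$ and $\beta_2$.

Put $u=\sigma/(2\sqrt d)\ge\epsilon$. Give one client the gradient $u(2+\delta)\mathbf 1$ and the other two the gradient $-u(1-\delta)\mathbf 1$. Then $f(x)=u\delta\langle\mathbf 1,x\rangle$, and Assumptions 1–3 hold with $G=3u$.

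Apply (13) with $s=\sqrt{\bar v_b^r}/u$ and $e=\epsilon\sqrt{1-\beta_2^{rK+k}}/u$. It shows that every coordinate of $Y^r$ is negative in every round. By (6), $\liminf_rf(x^r)\ge0$. On the other hand, $-\mathbf 1/\lambda\in\mathcal X$, so $f^\star\le-\delta\sqrt d\,\sigma/(2\lambda)$. Take $c=\delta/2$. $\square$
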